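# Can Auxiliary Variables Repair the Grid Search Algorithm?

Claude

*Autonomous unpublished manuscript*

*Bard's Grid Search Algorithm (GSA) rests on the false claim that a Bilevel Linear Programming problem (BLP) is solved by some weighted sum of its two objectives. We ask whether auxiliary variables can repair it, for optimistic problems with rational data, a bounded constraint set and no separate upper constraints. If the upper objective remains one of the two weighted terms, a formulation serving all upper objectives may need exponentially many inequalities. If it is left out, a one-parameter LP with linearly many inequalities has optimal solutions that project exactly onto the bilevel feasible set. If it may be modified, the GSA itself becomes exact after a polynomial-time transformation. Finally, computing the answer of the GSA is NP-hard, even with one lower variable.*

In a BLP problem an upper decision maker fixes $x$, and a lower decision maker replies with $y$:

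$$\begin{aligned}&\text{MAX } F=c_1\cdot x+d_1\cdot y\\&\text{where } y \text{ solves:}\\&\qquad \text{MAX } f=d_2\cdot y\\&\qquad\text{such that: } Ax+By\le b,\quad x,y\ge 0.\end{aligned}\tag{1}$$

Ties in the lower problem go to the upper decision maker. We scale the data to be integer and assume that the constraint set $S$ is nonempty and bounded. Adding slacks, we write its points as $z=(x,y,b-Ax-By)\in\mathbb R^p$, so that $S=\{z\ge0: Ez=b\}$. Let $R$ be the *bilevel feasible set*, consisting of the points of $S$ at which $y$ is an optimal reply to $x$.

Bard [1983] claimed that, for some $\tau$ between 0 and 1, problem (1) is solved by the LP

$$\text{MAX } \tau F(z)+(1-\tau)f(z)\quad\text{such that: } z\in S.\tag{2}$$

The GSA lowers $\tau$ from 1, follows the optimal vertices of (2), and stops at the first one that lies in $R$. Ben-Ayed and Blair [1990] gave a two-variable problem for which no $\tau$ works; see also Haurie, Savard and White [1990]. Marcotte and Savard [1991] showed that no general hypothesis on the objectives restores the claim.

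These counterexamples leave the variables of (1) as they are. We ask what happens when new variables are allowed, and the answer depends on the role given to $F$.

In Section 1 we keep $F$ in the weighted sum. We characterize the problems for which the claim holds for every $F$, and show that in general it cannot be restored without exponentially many inequalities. This extends to parameterized LPs the lower bound of Fiorini et al. [2015] and Kaibel and Weltge [2015] for single LPs.

In Section 2 we leave $F$ out. Fülöp [1993] described $R$ as the efficient set of a multiple objective LP, with a number of criteria that grows with the number of upper variables. We show that two criteria and $8p$ inequalities suffice after projection. The number of criteria is optimal, and the number of inequalities is optimal up to a constant factor. Sugishita and Carvalho [2025] proved that BLP is NP-complete with one upper variable. Our result gives more: every problem (1) is a projection of such a problem, with linearly many constraints.

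In Section 3 we modify $F$ and make the GSA exact. In Section 4 we examine the remark of Ben-Ayed and Blair that the GSA is "very quick." Our constructions use large coefficients, of polynomial length, and none of them gives a faster way to solve (1).

## 1. Bard's Claim for All Upper Objectives

We first recall a standard fact.

**Lemma 1.** If $z'\in R$, and $z\in S$ vanishes in every coordinate in which $z'$ does, then $z\in R$. Hence $R$ is a union of faces of $S$.

**Proof.** A feasible direction at $z$ that fixes $x$ and increases $f$ would also be feasible at $z'$. Q.E.D.

Thus $K=\operatorname{conv}R$ is a polytope, and its vertices are vertices of $S$ that lie in $R$.

Consider a polytope $Q$ in any space, an affine map $\pi$ into $\mathbb R^p$, and a linear function $g$. We call $(Q,\pi,g)$ a *Bard formulation* if, for every upper objective $F$, there is a $\tau\in(0,1]$ such that

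$$\text{MAX } \tau F(\pi w)+(1-\tau)g(w)\quad\text{such that: } w\in Q\tag{3}$$

has an optimal solution $w$ with $\pi w$ optimal for (1).

This is a weak requirement, since only one optimal solution has to be right. If all optimal solutions at $\tau=0$ are right, the same holds for small positive $\tau$, so that case is covered. A Bard formulation always exists: take $Q=K$ and $g=0$.

For a vertex $\zeta$ of $K$, let $\gamma(\zeta)=\max\{g(w):w\in Q,\ \pi w=\zeta\}$. This set is nonempty because $\zeta$ is the only solution of (1) for some $F$.

**Lemma 2.** In a Bard formulation, let $F$ attain its maximum over $K$ at the vertex $\zeta$. Then $F(\pi w)\le F(\zeta)$ for every $w\in Q$ with $g(w)\ge\gamma(\zeta)$.

**Proof.** Let $F_0$ be maximized over $K$ only at $\zeta$. The same then holds for $F_\theta=F+\theta F_0$ when $\theta>0$. So, for the objective $F_\theta$ and some $\tau>0$, (3) has an optimal solution $w_\theta$ with $\pi w_\theta=\zeta$. Since $g(w)\ge\gamma(\zeta)\ge g(w_\theta)$, optimality gives $F_\theta(\pi w)\le F_\theta(\zeta)$. Let $\theta$ tend to 0. Q.E.D.

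Without new variables, the claim holds for all $F$ only when one extra constraint turns (1) into an LP. Let $\gamma$ be the minimum of $f$ on $R$, and let $S_\gamma=\{z\in S:f(z)\ge\gamma\}$.

**Theorem 1.** The triple $(S,\text{identity},f)$ is a Bard formulation if and only if $K=S_\gamma$.

**Proof.** Suppose $K=S_\gamma$. A vertex of $K$ that maximizes $F$ solves (1). By LP duality it maximizes $F+\lambda f$ over $S$ for some $\lambda\ge0$. Take $\tau=1/(1+\lambda)$.

Conversely, suppose the triple is a Bard formulation. Clearly $K\subseteq S_\gamma$. Applying Lemma 2 at a vertex with $f=\gamma$ to $\pm F$, for each $F$ constant on $K$, shows that $S_\gamma$ lies in the affine hull of $K$.

Now let $F\le\kappa$ define a facet $\Phi$ of $K$, and let $\zeta$ be a vertex of $\Phi$ with least $f$. By Lemma 2,

$$F(z)\le\kappa\ \text{ for all } z\in S \text{ with } f(z)\ge f(\zeta).\tag{4}$$

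Suppose some $z\in S_\gamma$ has $F(z)>\kappa$. Then $\gamma\le f(z)<f(\zeta)$. There are two cases.

(1) Some point of $\Phi$ has $f>f(\zeta)$. Moving slightly from it toward $z$ contradicts (4).

(2) The function $f$ is constant on $\Phi$. Then $f-f(\zeta)=\lambda(F-\kappa)$ on the affine hull of $K$, for some $\lambda$. A point of $K$ with $f=\gamma$ shows that $\lambda>0$. This gives $f(z)>f(\zeta)$, a contradiction.

Hence $S_\gamma\subseteq K$. Q.E.D.

In the example of Ben-Ayed and Blair, $S_\gamma$ is the whole triangle with vertices $(1,5)$, $(3,4)$ and $(4,1)$, while $K$ is the edge from $(1,5)$ to $(4,1)$. So some upper objective had to fail.

To see what new variables can do, consider the following lower problem, which has $O(n^2)$ constraints:

$$\text{MAX }\sum_{i<j}y_{ij}\quad\text{such that: } 0\le y_{ij}\le x_i,\quad y_{ij}\le x_j,\quad 0\le x_i\le1\quad(1\le i,j\le n).\tag{5}$$

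We use the following result of Kaibel and Weltge [2015]. Let $\mathcal D$ be a set of pairs $(a,e)$ of vectors in $\{0,1\}^r$ with $a\cdot e=0$. If $a\cdot e'\ne1$ for all $(a,e),(a',e')\in\mathcal D$, then $|\mathcal D|\le2^r$.

**Theorem 2.** In every Bard formulation for (5), $Q$ has at least $1.5^{\,n-1}-1$ inequalities.

**Proof.** The optimal reply is $y_{ij}=\min\{x_i,x_j\}$. For $\xi\in\{0,1\}^n$, let $z^\xi$ be the point of $R$ with $x=\xi$. Any point of $R$ is the average, over $\theta\in(0,1)$, of the points $z^\xi$ with $\xi_i=1$ exactly when $x_i>\theta$. So the $z^\xi$ are the vertices of $K$. Since $y_{ij}=\xi_i\xi_j$ at $z^\xi$, every quadratic polynomial in $\xi$ agrees on $\{0,1\}^n$ with an affine function of $z^\xi$.

Choose $\xi^0$ to minimize $\gamma(z^\xi)$, and let $Q'=\{w\in Q:g(w)\ge\gamma(z^{\xi^0})\}$. Then $\pi Q'$ contains every vertex of $K$. Put $\omega_i=|\xi_i-\xi^0_i|$, which is affine in $\xi_i\in\{0,1\}$. For $a\in\{0,1\}^{n-1}$, let $H_a$ be an affine function with

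$$H_a(z^\xi)=\Big(\omega_n-\sum_{i<n}a_i\omega_i\Big)^2 .$$

It is nonnegative on $K$ and zero at $z^{\xi^0}$. By Lemma 2, $H_a(\pi w)\ge0$ on $Q'$. Its zero set is therefore a nonempty face of $Q'$, obtained by making some set $I_a$ of the inequalities tight.

For $e\in\{0,1\}^{n-1}$, choose $w_e\in Q'$ projecting to the vertex with $\omega=(e,1)$. Then $H_a(\pi w_e)=(1-a\cdot e)^2$. If $a\cdot e=0$, some inequality in $I_a$ is slack at $w_e$, and we assign the pair $(a,e)$ to it.

If $(a,e)$ and $(a',e')$ are assigned to the same inequality, then $w_{e'}$ is not on the face belonging to $a$, so $a\cdot e'\ne1$. Each inequality thus receives at most $2^{n-1}$ of the $3^{n-1}$ pairs. Finally, $Q'$ has just one more inequality than $Q$. Q.E.D.

## 2. A Parameterized LP That Solves the BLP Problem

The remaining sections use the cube of Klee and Minty [1972]. Fix $0<\varepsilon<1/2$. For $v\in\mathbb R^N$, with $v_0=0$, put

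$$\alpha_i=v_i-\varepsilon v_{i-1},\qquad\beta_i=1-v_i-\varepsilon v_{i-1},\qquad\ell(v)=\sum_{i=1}^N\varepsilon^{2(N-i)}\alpha_i ,$$

and let $C=\{v:\alpha\ge0,\ \beta\ge0\}$. On $C$ we have $0\le v_i\le1$, $\ 1-2\varepsilon\le\alpha_i+\beta_i\le1$ and $0\le\ell<2$. The vertices of $C$ are obtained by choosing, for each $i$, either $\alpha_i=0$ or $\beta_i=0$.

Gärtner et al. [2013] showed that one parameterized objective can reach all these vertices. We need an explicit version, whose proof uses a parabola in the manner of Matsui [1996].

**Lemma 3.** Distinct vertices of $C$ have distinct last coordinates, and $\ell(v)=v_N^2$ at each vertex. Each vertex $v^*$ is the only maximizer of $2v_N^*v_N-\ell(v)$ over $C$.

**Proof.** At a vertex, either $v_N=\varepsilon v_{N-1}<1/2$ or $v_N=1-\varepsilon v_{N-1}>1/2$. So $v_N$ determines $v_{N-1}$, and so on.

Next, $\alpha_i\beta_i=\alpha_i-v_i^2+\varepsilon^2v_{i-1}^2$. Summing with weights $\varepsilon^{2(N-i)}$ gives

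$$\ell(v)-v_N^2=\sum_i\varepsilon^{2(N-i)}\alpha_i\beta_i .$$

The right side is nonnegative on $C$ and vanishes exactly at the vertices. Hence $2v_N^*v_N-\ell(v)\le(v_N^*)^2-(v_N-v_N^*)^2$, with equality exactly at the vertices. Q.E.D.

Let $\Delta$ be a positive integer bounding the absolute values of all subdeterminants of $[E\ b]$. The nonzero coordinates of the vertices of $S$ lie in $[1/\Delta,\Delta]$. A *denominator bound* for a rational polytope is an integer $D$ such that the coordinates of each vertex have a common denominator at most $D$. Such numbers $\Delta$ and $D$ are computable in polynomial time by Hadamard's inequality.

**Lemma 4.** For each $z'\in S$ there is a $z''\in R$ with the same $x$ and

$$z''\le z'+\Delta\,(f(z'')-f(z'))\,\mathbf 1 .$$

**Proof.** Take $z^\circ\in R$ with the same $x$ as $z'$. Decompose $z^\circ-z'=\sum_j\theta_jr^j$, with $\theta_j>0$, into elementary vectors of the subspace $\{r:Er=0,\ r\text{ has zero }x\text{-part}\}$ whose signs conform to those of $z^\circ-z'$ [Rockafellar 1969]. By Cramer's rule the $r^j$ can be taken integer, with entries at most $\Delta$ in absolute value.

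Let $z''$ be $z'$ plus those terms that have $f(r^j)>0$. Each coordinate of $z''$ lies between those of $z'$ and $z^\circ$, and $f(z'')\ge f(z^\circ)$. So $z''\in R$. Each retained term has $f(r^j)\ge1$, so the retained $\theta_j$ sum to at most $f(z'')-f(z')$. Q.E.D.

We now combine the cube with three copies of $S$. The cube selects a face, and $z'$ is a point well inside that face. The point $z''$ is a lower reply to $z'$, and $z$ is free to move on the face containing $z''$.

Take $N=p$ and $\varepsilon=1/3$. Let $Q$ be the set of $(v,z',z'',z)$ such that:

$$\begin{aligned}&v\in C,\qquad Ez'=Ez''=Ez=b,\qquad x''=x',\\&\alpha/(p\Delta)\le z'\le3\Delta\,\alpha,\\&0\le z''\le z'+\Delta\,(f(z'')-f(z'))\,\mathbf 1,\\&0\le z\le3p\Delta^2z''.\end{aligned}\tag{6}$$

This system has $4p$ variables and $8p$ inequalities. Let $D$ be a denominator bound for $Q$. Put $\Gamma=\Delta\|d_2\|_1$, so that $|f|\le\Gamma$ on $S$, and put $\delta=1/(9^pD(2\Gamma+1))$. The two criteria are

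$$g_1=3v_p-\ell(v)+\delta f(z''),\qquad g_2=-v_p-\ell(v)+\delta f(z'').$$

Everything is computed in polynomial time, and nothing depends on $F$. Let $Z(\tau)$ be the set of $z$-components of the maximizers of $\tau g_1+(1-\tau)g_2$ over $Q$.

**Theorem 3.** For every $\tau$, $Z(\tau)\subseteq R$. For every nonempty face $\Phi$ of $S$ contained in $R$, there is a $\tau\in[1/4,3/4]$ with $Z(\tau)=\Phi$.

**Proof.** The objective is $(4\tau-1)v_p-\ell(v)+\delta f(z'')$.

Let $(v,z',z'',z)$ be optimal. If $z''\notin R$, replace both $z''$ and $z$ by the point that Lemma 4 gives for $z'$. The result is in $Q$ and has a larger objective value. So $z''\in R$. The last line of (6) and Lemma 1 then give $z\in R$.

Now let $\Phi\subseteq R$ be a nonempty face, and let $J$ be the set of coordinates that are not identically zero on $\Phi$. Thus $\Phi=\{z\in S:z_i=0\text{ for }i\notin J\}$. Let $v^*$ be the vertex of $C$ with $\alpha_i>0$ exactly for $i\in J$. For these $i$ we have $1/3\le\alpha_i\le1$.

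Averaging at most $p$ vertices of $\Phi$ gives a point $z^\circ\in\Phi$ with $1/(p\Delta)\le z_i^\circ\le\Delta$ for all $i\in J$. Hence $(v^*,z^\circ,z^\circ,z^\circ)\in Q$.

Take $\tau=(1+2v_p^*)/4$, so that the objective is $2v_p^*v_p-\ell(v)+\delta f(z'')$. At a vertex of $Q$ with $v\ne v^*$, Lemma 3 shows that $2v_p^*v_p-\ell(v)$ is less than $(v_p^*)^2$. The difference is at least $1/(9^pD)$, because the coefficients and $(v_p^*)^2$ are multiples of $9^{-p}$. This exceeds $2\Gamma\delta$. So all optimal vertices, and hence all optimal solutions, have $v=v^*$.

In an optimal solution, then, $z'\in\Phi\subseteq R$. Since $z''\in R$ has the same $x$, we get $f(z'')=f(z')$. Now (6) gives $z''\le z'$, so $z''\in\Phi$ and $z\in\Phi$.

Conversely, keep $z'$ from this optimal solution and take any $\tilde z\in\Phi$. For $i\in J$ we have $3p\Delta^2z_i'\ge\Delta\ge\tilde z_i$. So $(v^*,z',z',\tilde z)$ is in $Q$, and it has the optimal value. Therefore $Z(\tau)=\Phi$. Q.E.D.

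Problem (1) always has an optimal solution that is a vertex of $S$. So, whatever the upper objective, there is a $\tau$ for which this one family of LPs returns an optimal solution of (1) and nothing else.

**Corollary.** The following can be constructed in polynomial time.

(a) A two-criteria LP with $8p$ inequalities whose efficient set projects onto $R$.

(b) A BLP with one upper variable and $O(p)$ constraints whose bilevel feasible set projects onto $R$.

(c) Given any LP with $q$ criteria over a nonempty rational polytope $\{y\ge0:Gy\le h\}$ with $k$ inequalities, a two-criteria LP with $O(k+q)$ inequalities whose efficient set projects onto that of the given LP.

**Proof.** The efficient points of a two-criteria LP are the optimal solutions for $0<\tau<1$. This gives (a).

For (b), the upper decision maker chooses a threshold $t\ge0$. The lower one maximizes $g_2$ over $Q$ subject to $g_1\ge t-t_0$, where the constant $t_0$ makes $g_1+t_0\ge0$ on $Q$. Every efficient point is an optimal reply to some $t$. Every optimal reply has $z\in R$, because the replacement in the proof of Theorem 3 increases both criteria.

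For (c), let the criteria be the rows of $W$. The upper decision maker chooses $x$ in the polytope. The lower one maximizes $\mathbf 1\cdot Wy$ over the points $y$ of the polytope with $Wy\ge Wx$. The optimal replies are exactly the efficient points. Apply (a). Q.E.D.

One criterion cannot suffice in (a), since $R$ need not be convex.

Linearly many inequalities are also needed. Take the lower problem of Ben-Ayed and Blair with reply $y_i=\min\{x_i,1-x_i\}$, for $i=1,\dots,n$. No two of the $2^n$ points of $R$ with $x\in\{1/4,3/4\}^n$ have their midpoint in $R$. They must therefore come from different efficient faces, and a polytope with $2^n$ nonempty faces has at least $n$ inequalities.

## 3. The GSA Can Be Made Exact

Theorem 3 does not say which $\tau$ to use. We now arrange for the stopping rule of the GSA to find it. We use only the following property of the algorithm, which holds however ties are broken:

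(P) If every optimal solution of (2) at $\tau^*$ lies in $R$, then the GSA returns a vertex in $R$ that is optimal for some $\tau\ge\tau^*$.

Rescale $F$ and add a constant so that $1/2\le F\le1$ on $S$. Let $F^*$ be the optimal value of (1). Choose $\eta=2^{-q}\le1/16$, with $q$ polynomially bounded, so that distinct values of $F$ at vertices of $S$ differ by more than $4\eta$. Take the cube with $N=p+q$ and $\varepsilon=(1-\eta)/2$.

Let $U=\{\mu=(0,t,u)\ge0:B^Tu-t=d_2\}\subseteq\mathbb R^p$, with coordinates matching those of $z$. By the Kuhn-Tucker conditions, $z\in S$ lies in $R$ exactly when $\mu_iz_i=0$ for all $i$, for some $\mu\in U$. This $\mu$ can be taken to be a vertex of $U$. Enlarge $\Delta$ so that it also bounds the coordinates of these vertices.

Following Fortuny-Amat and McCarl [1981], with computable constants as in Buchheim [2023], we enforce complementarity by bounds. Let $P$ be the polytope of all $(v,z,\mu)$ such that:

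$$v\in C,\quad z\in S,\quad\mu\in U,\quad v_N\le F(z),\qquad z_i\le\frac\Delta\eta\alpha_i,\quad\mu_i\le\frac\Delta\eta\beta_i\quad(i\le p).$$

Let $D$ be a denominator bound for $P$, and let $M=4D/\eta$. The new BLP, in which the upper decision maker controls $(v,z,\mu)$, is:

$$\begin{aligned}&\text{MAX } v_N-M\sum_{i=1}^Ns_i\\&\text{where the } s_i \text{ solve:}\\&\qquad\text{MAX }\sum_{i=0}^Ns_i\\&\qquad\text{such that: }(v,z,\mu)\in P,\quad0\le s_0\le2-\ell(v),\\&\qquad\qquad 0\le s_i\le\alpha_i,\quad s_i\le\beta_i\quad(1\le i\le N).\end{aligned}\tag{7}$$

The variables $s_1,\dots,s_N$ are the penalty device of Ben-Ayed and Blair, applied to the cube. The variable $s_0$ steers the GSA.

**Theorem 4.** Problem (7) is constructed from (1) in polynomial time. The GSA returns an optimal solution of (7), from which one further LP gives an optimal solution of (1).

**Proof.** Call a point of $P$ *pure* if $v$ is a vertex of $C$. A pure point satisfies complementarity, so it has $z\in R$.

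We first find a pure point with $v_N\ge F^*-4\eta$. Take an optimal $z$ and a complementary vertex $\mu$ of $U$. For $i\le p$, set $\beta_i=0$ if $z_i>0$, and $\alpha_i=0$ otherwise. The other slack in each pair is at least $\eta$, so the bounds on $z_i$ and $\mu_i$ hold.

Each later coordinate may be chosen as $\varepsilon v_{i-1}$ or $1-\varepsilon v_{i-1}$. We claim that every $\theta\in[0,1]$ is within $\eta+2^{-j}$ of a possible value of $v_{p+j}$. This is clear for $j=0$. For the inductive step, assume by symmetry that $\theta\le1/2$. Then $\theta'=\min\{\theta,\varepsilon\}$ is within $\eta/2$ of $\theta$. Approximating $\theta'/\varepsilon$ at step $j$ and multiplying by $\varepsilon$ leaves a total error of at most $\eta+2^{-j-1}$. Taking $j=q$ and $\theta=F^*-2\eta$ gives the required point.

Let $v^*$ have the largest $v_N$ among pure points. Then $v_N^*\ge F^*-4\eta\ge1/4$.

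The lower reply in (7) is $s_0=2-\ell(v)$ and $s_i=\min\{\alpha_i,\beta_i\}$. So the upper decision maker maximizes the convex function $v_N-M\sum_i\min\{\alpha_i,\beta_i\}$ over $P$. At a vertex of $P$ that is not pure, one of the minima is at least $\eta/(2D)$, and the function is negative. A maximizer of a convex function is a convex combination of maximizing vertices. Hence the optimal solutions of (7) are exactly the bilevel feasible points with $v=v^*$.

Now take $\tau^*=2v_N^*/(1+2v_N^*)$. The weighted objective for (7), divided by $1-\tau^*$, is

$$2v_N^*v_N+s_0+(1-2v_N^*M)\sum_{i=1}^Ns_i .$$

The last coefficient is negative. By Lemma 3, every maximizer has $v=v^*$, $s_0=2-\ell(v^*)$ and $s_1=\dots=s_N=0$. All such points are bilevel feasible and optimal for (7).

By (P), the GSA returns a bilevel feasible point belonging to some $\tau\ge\tau^*$. Raising the weight on the upper objective cannot lower its value, so this point is optimal for (7).

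Its component $z$ lies in $R$ and has $F(z)\ge F^*-4\eta$. By Lemma 1, the smallest face of $S$ containing $z$ lies in $R$. The best vertex of that face has value at least $F^*-4\eta$, and so, by the choice of $\eta$, exactly $F^*$. Q.E.D.

Some change of the upper objective is unavoidable unless P = NP. Suppose we could construct $(Q,\pi,g)$ in polynomial time, even knowing $F$, so that for some $\tau\in(0,1]$ all optimal solutions of (3) project to optimal solutions of (1). Given $F^*$, we could then solve (1) by maximizing $g$ subject to $F(\pi w)=F^*$. Apply this to the knapsack BLP of Ben-Ayed and Blair, using the capacity as $F^*$, and check the result. This would decide Subset Sum.

## 4. Computing the Answer of the GSA Is NP-Hard

Theorem 4 already shows that the GSA cannot always be quick unless P = NP. We now show that the heuristic can be harder than the problem it is meant to solve. BLP is polynomially solvable when the number of lower variables is fixed [Deng 1998], but the GSA is hard with only one. The argument is in the spirit of Disser and Skutella [2019], who showed that simplex paths can decide NP-hard questions.

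Take a formula in conjunctive normal form with $N$ variables, in which no clause contains both a variable and its negation. Use the cube with $\varepsilon=1/5$. Let $P$ be the set of $(v,h)$ with $v\in C$, $0\le h\le1$ and, for each clause,

$$h+\sum_{i\text{ unnegated}}\alpha_i+\sum_{i\text{ negated}}\beta_i\ge3/5 ,$$

where the sums run over the variables of that clause. Let $D$ be a denominator bound for $P$. Put $\delta=1/(2\cdot25^ND)$ and $G=5-\ell(v)-v_N-\delta h$. Consider:

$$\begin{aligned}&\text{MAX } v_N+y\\&\text{where } y \text{ solves:}\\&\qquad\text{MAX } -y\\&\qquad\text{such that: }(v,h)\in P,\quad G-h\le y\le G.\end{aligned}\tag{8}$$

The reply is always $y=G-h\ge0$, so (8) is an ordinary LP in $(v,h)$.

**Theorem 5.** Suppose the formula is satisfiable, and let $(v,h,y)$ be a point returned by the GSA on (8). Making variable $i$ true exactly when $\alpha_i\ge3/5$ satisfies the formula. Hence computing the answer of the GSA is NP-hard, under any tie-breaking rule, for problems with one lower variable.

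**Proof.** For $\tau>1/2$, the parameterized LP sets $y=G$ and maximizes

$$\sigma v_N-\ell(v)-\delta h\quad\text{over }P,\qquad\text{where }\sigma=(1-\tau)/(2\tau-1).$$

A solution with $y=G$ is bilevel feasible exactly when $h=0$.

Let $v^*$ be the vertex of $C$ whose positive $\alpha_i$ mark the true variables of a satisfying assignment. Its nonzero slacks are at least $3/5$, so $(v^*,0)\in P$. By Lemma 3, this is the only optimum at $\sigma=2v_N^*$, which corresponds to some $\tau^*\ge3/5$. By (P), the GSA returns a vertex $(v,0)$ of $P$ that is optimal for some $\tau>1/2$.

We show that $v$ lies on an edge of $C$. Let $a$ and $e$ be vertices of $C$ with consecutive last coordinates and $a_N\le v_N\le e_N$. By Lemma 3, the affine function

$$L(u)=\ell(u)-(a_N+e_N)u_N+a_Ne_N$$

equals $(u_N-a_N)(u_N-e_N)$ at each vertex $u$. So $L\ge0$ on $C$, and its zero set is a face whose only vertices are $a$ and $e$, that is, an edge.

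If $L(v)>0$, then $L(v)\ge1/(25^ND)>\delta$. The point $v'$ of this edge with $v'_N=v_N$ has $\ell(v')=\ell(v)-L(v)$. Then $(v',1)\in P$ is better than $(v,0)$, a contradiction.

So $v$ is on the edge. For every index $i$ except at most one, say $j$, one of $\alpha_i,\beta_i$ is zero and the other is at least $3/5$. Consider any clause. If an index other than $j$ contributes a positive term to its constraint, the corresponding literal is true. Otherwise the term for $j$ is at least $3/5$. Since $\alpha_j+\beta_j\le1$, that literal is true. Q.E.D.

Thus the GSA, even when it is used only to obtain a lower bound, has no polynomial implementation unless P = NP.
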